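# A short proof of adaptive detection for two-component mixtures with unknown means

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note deals with testing whether a real sample comes from an unknown translate of an even density or from a mixture of two translates. Laurent, Marteau and Maugis-Rabusseau proved that a single test, built on spacings of the order statistics, adapts to dense Gaussian, sparse Gaussian and sparse Laplace alternatives. We derive their three results from one elementary observation. An interval can be moved until it leaves equal masses on its two sides, and its centre cannot be close to both means. In the dense case, the argument also removes their condition on the sample size and gives an explicit constant.

## 1. Introduction

Let $X_1,\dots,X_n$ be i.i.d. real random variables with density $f$, and let $\phi$ be a known even density. The null hypothesis is that $f=\phi(\cdot-\mu)$ for some unknown $\mu\in\mathbb R$. Under the alternative,

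$$
f=(1-\varepsilon)\,\phi(\cdot-\mu_1)+\varepsilon\,\phi(\cdot-\mu_2),\qquad \varepsilon\in\,]0,1[,\quad \tau:=\mu_2-\mu_1>0. \tag{1.1}
$$

The cases of interest are the standard Gaussian density $\phi_G$ and the Laplace density $\phi_L(x)=\frac12e^{-|x|}$.

Likelihood methods for such problems are studied in [3] and compared in [6]. When $\mu=\mu_1$ is known, Ingster [9] found the detection boundary for sparse Gaussian mixtures. Donoho and Jin [8] showed that the Higher Criticism attains it, and they also treated the Laplace density. Other null distributions are considered in [2, 5].

For unknown means, Laurent, Marteau and Maugis-Rabusseau [11] introduced a test $\Psi_\alpha$ based on the order statistics. Their main result, stated as Theorems 3.2, 4.1 and 4.2 of [11], is that this test adapts to two regimes:

- in the *dense* Gaussian regime, where $\tau$ is bounded, it detects the mixture once $\varepsilon(1-\varepsilon)\tau^2$ exceeds a multiple of $\sqrt{\log\log (n)/n}$;
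- in the *sparse* regime, where $\varepsilon\ll1/\sqrt n$, it attains the boundaries of the known-mean problem for both $\phi_G$ and $\phi_L$.

We know of no other proof of these theorems. The multidimensional sequel [12] deals with a fixed null distribution.

The proof in [11] places an interval explicitly and asks that each of the two tails of $f$ outside it be heavy enough. This leads to three separate computations. The dense case uses a second-order Taylor expansion at a quantile tuned to the bound on $\tau$. The sparse Gaussian case uses a finely tuned shift of the interval, whose effect on each tail is followed through Mills' ratio inequalities. The Laplace case needs a further expansion.

Here the position of the interval is never computed. The intermediate value theorem makes the two tails equal, so that only their sum matters. Each component of the mixture can only increase this sum relative to the null hypothesis. By the triangle inequality, one of the two components is off centre, and we keep its contribution alone. No cancellation is left to control. The dense case then follows from $\sinh y\ge y$, and both sparse cases follow from the logarithmic order of the tails.

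The reduction of spacings to binomial counts is taken from [11], and the choice of exponents in the sparse regime is that of [8] (see also [2]). The monotonicity we use is the one-dimensional case of Anderson's inequality [1]. The mass of a moving interval is the quantity behind Lévy's concentration function [13], and its empirical version is used in [10] to estimate an unknown null mean. Our contribution is the balancing argument of Theorem 5.1 and the proofs that it yields. No result of [11] is assumed.

Section 2 recalls the test. Sections 3 and 4 state the dense and sparse results, numbered as in [11]. For completeness, they include the companion lower bound. Section 5 contains the proofs, and the Appendix contains a standard binomial estimate.

## 2. The testing procedure

### 2.1. A test based on the order statistics

Throughout, $n\ge2$, $\alpha\in\,]0,1[$ and $\beta\in\,]0,1-\alpha[$. We write $\mathbb P_f$ for the law of the sample and $\bar\Phi(x)=\int_x^\infty\phi$. Let $\mathcal K_n$ be the set of powers of two in $[1,n/2]$, so that $|\mathcal K_n|\le\log_2n$. With $X_{(1)}\le\dots\le X_{(n)}$ the ordered sample, set

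$$
R_k=X_{(n-k+1)}-X_{(k)},\qquad q_{v,k}=\inf\{t:\ \mathbb P_\phi(R_k>t)\le v\}.
$$

The null distribution of the $R_k$ does not depend on $\mu$. The test of [11] is

$$
\Psi_\alpha=\max_{k\in\mathcal K_n}\mathbf 1_{R_k>q_{\alpha_n,k}},\qquad
\alpha_n=\sup\bigl\{v\in\,]0,1[\,:\ \mathbb P_\phi(\exists k\in\mathcal K_n,\ R_k>q_{v,k})\le\alpha\bigr\}. \tag{2.1}
$$

### 2.2. First and second kind errors

The event $\{R_k>q_{v,k}\}$ increases with $v$ and has null probability $v$. The probability in (2.1) is therefore continuous in $v$ and lies between $v$ and $|\mathcal K_n|v$. Hence $\Psi_\alpha$ has level $\alpha$, and $\alpha_n\ge\alpha/\log_2n$. We set

$$
L=\log\frac{2\log_2n}{\alpha\wedge\beta},\qquad\text{so that}\qquad 2e^{-L}\le\alpha_n\wedge\beta. \tag{2.2}
$$

For the second kind error, one spacing is enough. By the definition of the quantiles, for every $k\in\mathcal K_n$ and $t>0$,

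$$
\mathbb P_\phi(R_k>t)\le\alpha_n\quad\Longrightarrow\quad\mathbb P_f(\Psi_\alpha=0)\le\mathbb P_f(R_k\le t). \tag{2.3}
$$

## 3. Dense mixtures

In this section $\phi=\phi_G$. For $\rho,M>0$, let $\mathcal F_{1,G}[\rho,M]$ be the set of densities (1.1) such that $\tau\le M$ and $\varepsilon(1-\varepsilon)\tau^2\ge\rho$. This set is non-empty exactly when $\rho\le M^2/4$.

### 3.1. Lower bound

**Theorem 3.1.** *Let $\kappa=1-\alpha-\beta$. If $0<\rho\le M^2/4$ and $n\rho^2<2\log(1+4\kappa^2)$, then*

$$
\inf_{T_\alpha}\ \sup_{f\in\mathcal F_{1,G}[\rho,M]}\mathbb P_f(T_\alpha=0)>\beta,
$$

*where $T_\alpha$ ranges over the level-$\alpha$ tests.*

This contains Theorem 3.1 of [11], in which the class is tacitly non-empty. Indeed, the threshold $\rho^\star$ given there satisfies $n(\rho^\star)^2\le2\log[(1-\kappa^2/2)^{-2}]$, and $(1-\kappa^2/2)^{-2}\le1+3\kappa^2$ by convexity in $\kappa^2\in[0,1]$.

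### 3.2. Upper bound for the test $\Psi_\alpha$

**Theorem 3.2.** *A Gaussian mixture (1.1) satisfies $\mathbb P_f(\Psi_\alpha=0)\le\beta$ whenever*

$$
\varepsilon(1-\varepsilon)\,\frac{\tau^2}{8+\tau^2}\ \ge\ 15\sqrt{\frac Ln}. \tag{3.1}
$$

*In particular, for all $n\ge3$ and $M>0$, this bound on the second kind error holds for every $f\in\mathcal F_{1,G}[\rho,M]$ provided that*

$$
\rho\ge C(\alpha,\beta,M)\sqrt{\frac{\log\log n}{n}},\qquad C(\alpha,\beta,M)=52\,(8+M^2)\sqrt{\log\frac3{\alpha\wedge\beta}}. \tag{3.2}
$$

**Comments.** Theorem 3.2 of [11] is the second assertion, with an unspecified constant and the additional assumption $8.25\log(4\log_2(n/2)/\alpha)\le n\bar\Phi(M)$. That assumption forces $n$ to be exponentially large in $M^2$, and it is not needed here. We have not optimized the numerical constants.

## 4. Sparse mixtures

We now let $n\to\infty$, with $\alpha$ and $\beta$ fixed. The parameters $\delta\in\,]\frac12,1[$ and $r\in\,]0,1[$ are also fixed, and $f$ is given by (1.1).

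### 4.1. The Gaussian case

**Theorem 4.1.** *Let $\phi=\phi_G$, $\varepsilon\sim n^{-\delta}$ and $\tau\sim\sqrt{2r\log n}$. Suppose that*

$$
r>r^*(\delta)=\begin{cases}\delta-\frac12&\text{if }\frac12<\delta<\frac34,\\[2pt] (1-\sqrt{1-\delta})^2&\text{if }\frac34\le\delta<1.\end{cases}
$$

*Then $\mathbb P_f(\Psi_\alpha=0)\le\beta$ for all sufficiently large $n$.*

### 4.2. The Laplace case

**Theorem 4.2.** *Let $\phi=\phi_L$, $\varepsilon\sim n^{-\delta}$ and $\tau\sim r\log n$. If $r>2\delta-1$, then $\mathbb P_f(\Psi_\alpha=0)\le\beta$ for all sufficiently large $n$.*

As observed in [11], neither boundary can be improved, since both are already optimal when the null mean is known [8, 9].

## 5. Proofs

### 5.1. A preliminary result

Assume that the even density $\phi$ is non-increasing on $[0,\infty[$. For $u>0$, translating $\phi$ by $s$ increases its mass outside $[-u,u]$ by

$$
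D_u(s)=\bar\Phi(u-s)+\bar\Phi(u+s)-2\bar\Phi(u)=\int_0^{|s|}\bigl[\phi(u-t)-\phi(u+t)\bigr]\,dt. \tag{5.1}
$$

The integrand is non-negative because $|u-t|\le u+t$. Thus $D_u(s)$ is a non-negative, non-decreasing function of $|s|$.

To each $k\in\mathcal K_n$ with $k\ge16L$ we associate a number $u>0$ such that

$$
n\bar\Phi(u)=k-2\sqrt{kL}\ \in\ [k/2,\,k[. \tag{5.2}
$$

**Theorem 5.1.** *Let $k$ and $u$ be as above, and let $f$ be given by (1.1). If, for some $h\in[0,\tau]$,*

$$
\min\bigl\{(1-\varepsilon)D_u(h),\ \varepsilon D_u(\tau-h)\bigr\}\ \ge\ \frac{8\sqrt{kL}}n, \tag{5.3}
$$

*then $\mathbb P_f(\Psi_\alpha=0)\le\beta$.*

### 5.2. Proof of Theorem 5.1

The function $x\mapsto\mathbb P_f(X_1<x-u)-\mathbb P_f(X_1>x+u)$ is continuous, with limits $-1$ and $1$. Choose a point $x$ where it vanishes, and let $p$ be the common value of the two probabilities. Adding them gives

$$
2p=2\bar\Phi(u)+(1-\varepsilon)D_u(\mu_1-x)+\varepsilon D_u(\mu_2-x).
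$$

Since $\mu_2-\mu_1=\tau$, either $|\mu_1-x|\ge h$ or $|\mu_2-x|\ge\tau-h$. The last two terms are non-negative, and by (5.3) one of them is at least $8\sqrt{kL}/n$. With (5.2), this yields

$$
np\ge k+2\sqrt{kL}.
$$

Apply Lemma A.1(i) to $\phi$ and $[-u,u]$ with $m=k-2\sqrt{kL}$. Apply Lemma A.1(ii) to $f$ and $[x-u,x+u]$ with $m=k+2\sqrt{kL}$. In both cases $(m-k)^2=4kL$ and $m\vee k\le2k$, so

$$
\mathbb P_\phi(R_k>2u)\le2e^{-L}\le\alpha_n,\qquad\mathbb P_f(R_k\le2u)\le2e^{-L}\le\beta.
$$

The conclusion follows from (2.3). ∎

### 5.3. Proof of Theorem 3.1

We use the classical second moment method (see, e.g., [4]) with the symmetric mixture

$$
f=\tfrac12\phi_G(\cdot+\sqrt\rho)+\tfrac12\phi_G(\cdot-\sqrt\rho)\in\mathcal F_{1,G}[\rho,M].
$$

The identity $\int\phi_G(\cdot-s)\phi_G(\cdot-t)/\phi_G=e^{st}$ gives $\int f^2/\phi_G=\cosh\rho\le e^{\rho^2/2}$. By the Cauchy–Schwarz inequality, the total variation distance between $\mathbb P_f$ and $\mathbb P_{\phi_G}$ is at most $\frac12(e^{n\rho^2/2}-1)^{1/2}$, which is less than $\kappa$. Hence

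$$
\inf_{T_\alpha}\mathbb P_f(T_\alpha=0)\ge1-\alpha-\tfrac12\bigl(e^{n\rho^2/2}-1\bigr)^{1/2}>\beta.\qquad∎
$$

### 5.4. Proof of Theorem 3.2

The left-hand side of (3.1) is less than $1/4$, so $n>3600L$, where $L>\log 2$. The power of two $k\in\,]n/16,n/8]$ therefore belongs to $\mathcal K_n$ and exceeds $16L$. By (5.2),

$$
\bar\Phi(2)<\tfrac1{32}\le\bar\Phi(u)\le\tfrac18<\bar\Phi(1).
$$

Thus $1<u<2$, and $u\phi_G(u)\ge2\phi_G(2)>1/10$. For all $t\ge0$,

$$
\phi_G(u-t)-\phi_G(u+t)=2\phi_G(u)\,e^{-t^2/2}\sinh(ut)\ \ge\ \tfrac15\,te^{-t^2/2}.
$$

Integrating, and using $1-e^{-y}\ge y/(1+y)$ for $y\ge0$, we get

$$
D_u(\tau/2)\ge\frac{1-e^{-\tau^2/8}}5\ge\frac{\tau^2}{5(8+\tau^2)}.
$$

With $h=\tau/2$, the minimum in (5.3) is at least

$$
\varepsilon(1-\varepsilon)D_u(\tau/2)\ \ge\ 3\sqrt{L/n}\ \ge\ 8\sqrt{kL}/n,
$$

by (3.1) and $k\le n/8$. Theorem 5.1 gives the first assertion.

For the second, let $A=\log(3/(\alpha\wedge\beta))>1$. When $n\ge3$ we have $\log\log n>1/11$, hence $L\le A+\log\log n\le12A\log\log n$. Since $15\sqrt{12}<52$, condition (3.2) implies (3.1) on $\mathcal F_{1,G}[\rho,M]$. ∎

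### 5.5. Proof of Theorems 4.1 and 4.2

Put $\gamma=2$ in the Gaussian case and $\gamma=1$ in the Laplace case. With $\lambda_n=(\gamma\log n)^{1/\gamma}$ and $a=r^{1/\gamma}<1$, we have $\tau\sim a\lambda_n$. In both cases $\log\bar\Phi(x)\sim-x^\gamma/\gamma$ as $x\to\infty$. Consequently, for $c>0$,

$$
x_n\sim c\lambda_n\quad\Longleftrightarrow\quad\bar\Phi(x_n)=n^{-c^\gamma+o(1)}. \tag{5.4}
$$

The assumption on $r$ provides $b\in[a,1]$ such that

$$
\delta+(b-a)^\gamma<\frac{1+b^\gamma}2. \tag{5.5}
$$

The choices are those of the known-mean problem [2, 8]:

- If $\gamma=1$, take $b=a$. Then (5.5) reads $r>2\delta-1$.
- If $\gamma=2$ and $r\le\frac14$, take $b=2a$. Then (5.5) reads $r>\delta-\frac12$. This is the assumption, since $r^*(\delta)<\frac14$ forces $\delta<\frac34$.
- If $\gamma=2$ and $r>\frac14$, take $b=1$. Then (5.5) reads $(1-\sqrt r)^2<1-\delta$. This is automatic for $\delta<\frac34$, and it is the assumption otherwise.

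Since (5.5) is strict, we may assume that $a<b<1$ and fix $\eta\in\,]0,a[$ such that

$$
\delta+(b-a+\eta)^\gamma<\frac{1+b^\gamma}2. \tag{5.6}
$$

Let $k$ be the largest power of two not exceeding $n^{1-b^\gamma}$. As $L=n^{o(1)}$, for large $n$ we have $k\in\mathcal K_n$ and $k\ge16L$. Moreover,

$$
8\sqrt{kL}/n=n^{-(1+b^\gamma)/2+o(1)}. \tag{5.7}
$$

By (5.2), $\bar\Phi(u)=n^{-b^\gamma+o(1)}$, so $u\sim b\lambda_n$ by (5.4).

If $s\sim c\lambda_n$ with $0<c<b$, then $\bar\Phi(u-s)=n^{-(b-c)^\gamma+o(1)}$. The other terms of $D_u(s)$ in (5.1) are $O(\bar\Phi(u))$, hence negligible. Taking $h=\eta\lambda_n$, and using this with $c=\eta$ and $c=a-\eta$, we obtain

$$
(1-\varepsilon)D_u(h)=n^{-(b-\eta)^\gamma+o(1)},\qquad\varepsilon D_u(\tau-h)=n^{-\delta-(b-a+\eta)^\gamma+o(1)}.
$$

For large $n$, the first quantity exceeds (5.7) because $(b-\eta)^\gamma<b^\gamma<(1+b^\gamma)/2$. The second does so by (5.6). Theorem 5.1 applies. ∎

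**Remark.** In the sparse regime, the interval cannot simply be centred at the mean of $f$. For $\phi=\phi_L$, its left tail would then have mass at most $e^{\varepsilon\tau}\bar\Phi(u)$. This is eventually less than $k/n$, since $\varepsilon\tau=o(n^{-1/2})$ while $\bar\Phi(u)\le(k/n)(1-n^{-1/2})$. The same computation applies to the choice $c=t_{\alpha_n,k}/2$ in Section 6.7 of [11], where only the right tail is checked. That choice therefore needs a correction, which the balancing step supplies automatically.

## Appendix: A lemma for the upper bounds

The following lemma combines the counting argument of [11] with Chernoff's bound [7].

**Lemma A.1.** *Let $g$ be a density, $I$ a closed interval of length $t$, $k\le n/2$ a positive integer and $m>0$. Set*

$$
B=2\exp\Bigl(-\frac{(m-k)^2}{2(m\vee k)}\Bigr).
$$

*(i) If $m\le k$ and $g$ has mass at most $m/n$ on each side of $I$, then $\mathbb P_g(R_k>t)\le B$.*

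*(ii) If $m\ge k$ and $g$ has mass at least $m/n$ on each side of $I$, then $\mathbb P_g(R_k\le t)\le B$.*

*Proof.* If $R_k>t$, at least $k$ observations lie on one of the two sides of $I$. If $R_k\le t$, fewer than $k$ lie on one of the two sides. Put $z=k/m$. In either case, the event to be bounded implies $z^{N-k}\ge1$, where $N$ is one of the two counts.

Each count is binomial with parameters $(n,p)$, and in either case $np(z-1)\le m(z-1)=k-m$. Markov's inequality gives

$$
\mathbb P_g(z^{N-k}\ge1)\le z^{-k}\bigl(1+p(z-1)\bigr)^n\le z^{-k}e^{k-m}=\exp\Bigl(-\int_m^k\frac{k-y}y\,dy\Bigr)\le\frac B2.
$$

It remains to add the bounds for the two sides. ∎

**Remark.** The lemma also contains the preliminary Theorem 6.1 of [11], for any even $\phi$ and with the same constants. The hypothesis of that theorem is that, for some $k\in\mathcal K_n$, an interval of length $t$ leaves $f$-mass greater than $m/n$ on each side, where

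$$
n\bar\Phi(t/2)=k-\sqrt{2k\log(4/\alpha_n)}>0,\qquad m=k+\frac{1+\sqrt{1+2k\beta}}\beta.
$$

Part (i), applied to $[-t/2,t/2]$, gives $\mathbb P_\phi(R_k>t)\le\alpha_n/2$. Since $(m-k)^2=2m/\beta$, part (ii) and (2.3) give $\mathbb P_f(\Psi_\alpha=0)\le2e^{-1/\beta}\le\beta$.
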